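# A Randomised Primal-Dual Method for Linear Programming with $O(n^{1/2-\delta})$ Linear Solves and $O(n^{3/2-\delta})$ Other Operations per Digit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Started near the central path of a linear programming problem with $n$ inequalities, the classical primal-dual methods gain $t$ digits in $O(\sqrt n\,t)$ iterations. Each iteration needs one scaled projection and $O(n)$ further operations. We show that both totals can be lowered by a power of $n$. From the same start, a randomised method needs on average $O(n^{1/2-\delta}t)$ projections, each of a single vector, and $O(n^{3/2-\delta}t)$ further operations. Here $\delta>0$ is a very small absolute constant, and we assume exact projections and exact real arithmetic.

The method sees the constraint matrix only through projections, which is the viewpoint of Todd's lower bound. It projects random vectors to learn in advance what an adversary could later reveal. Our main tool keeps this information useful after the problem has been rescaled.

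**Key words:** Linear Programming, Primal-Dual Interior-Point Algorithms, Randomised Algorithms, Complexity.

## 1 Introduction

The bound of $O(\sqrt n\,t)$ iterations for interior-point methods goes back to Renegar [15] and, in primal-dual form, to Kojima et al. [10] and Monteiro and Adler [14]. Far fewer iterations are seen in practice, and Todd [17] asked whether the bound is nearly tight. He proved that the primal-dual affine-scaling method can need order $n^{1/3}$ iterations to reduce the duality gap by a constant factor. Todd and Ye [18] extended this to other long-step methods. For methods that stay close to the central path, Deza et al. [5] came within logarithmic factors of $\sqrt n$.

Upper bounds have improved in three directions. Lee and Sidford [11] replaced $n$ by the rank of the constraint matrix, up to logarithmic factors. Smaller exponents are known for special problems, such as unit-capacity flows [13] and problems with M-matrices [19]. Finally, methods that work with an explicit inverse [3] have reached $n^{\omega+o(1)}$ operations per digit, where $\omega$ is the exponent of matrix multiplication; see Jiang, Kyng and Zöcklein [8].

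Suppose, however, that the rank is proportional to $n$ and that all we have is a routine that computes a scaled projection in time $\mathcal T\ge n$. The best published bound in terms of $\mathcal T$ that we know is still of order $\sqrt n\,\mathcal T$ per digit. We lower it to $O(n^{1/2-\delta}\mathcal T)$ in expectation (Theorem 5.1). This includes all computation done between projections. We assume a nearly central start and exact real arithmetic.

Our starting point is Todd's observation that an adversary may invent the answers to projections as it goes, provided they remain consistent. Our method collects feasible directions and then searches their span. If the search fails, duality gives a fictitious solution consistent with all the answers. We track such a point, and an entropy argument limits its total movement.

The difficult case resembles Todd's example, in which a few new components change greatly at each iteration. Projections of random vectors predict the effect of a few new components, and rescaling neutralises components that are already large. Unfortunately, rescaling changes the projection, and we cannot afford to draw new random vectors each time. We resolve this conflict by showing that the new components can be replaced, up to a nearly feasible direction, by components in a small set computed beforehand.

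Several ingredients are borrowed. Karmarkar, O'Carroll and Sidford [9] reduce the number of queries for matrix games by learning a model of the matrix. The $\ell_1$ bound behind our entropy argument is classical and is also central to [8]. We use matrix multiplicative weights [1], Clarkson's doubling of weights [2], and randomised estimates of row norms [16].

Section 2 divides the work into stages, and Section 3 constructs the replacement map. Section 4 gives the algorithm and counts its projections. Section 5 bounds the remaining work, and Section 6 discusses limitations. The result is asymptotic, and we make no claim about practical performance.

## 2 Primal-Dual Stages

Our problems are

$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

with $x,s\in\mathbb R^n$. We suppress $y$. A *solve* takes a positive diagonal matrix $D$ and one vector, and projects that vector orthogonally onto the null space of $AD$. Arithmetic operations, comparisons, square roots, logarithms and random samples (Gaussian or uniform) have unit cost.

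Products and square roots of vectors are componentwise. We write $e$ for a vector of ones, $e_i$ for a unit vector, and $1_Y$ for the projection onto the coordinates in $Y$. The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Euclidean (or spectral), Frobenius and nuclear norms.

We begin with ordinary target following [7], using Darvay's direction [4].

**Lemma 2.1** *Let $(x,s)$ be strictly feasible with $v=\sqrt{xs}\ge e/2$, and let $\bar v\ge e/2$. With $O(1+\|\bar v-v\|)$ solves and $O(n)$ operations per solve, we can find a strictly feasible pair with $\|\sqrt{x^+s^+}-\bar v\|_1\le1/32$.*

**Proof.** Suppose the current $v$ is within $1/8$ of a target $\hat v\ge e/2$. Scale so that $x=s=v$, and split $2(\hat v-v)=\xi+\sigma$ into its null-space and row-space parts. Then $v+\xi$ and $v+\sigma$ are positive, and their product is $\hat v^2-(\xi-\sigma)^2/4$. The new $\ell_1$ error is at most $\|\xi-\sigma\|^2/2\le1/32$. Now move the target from $v$ to $\bar v$ in steps of length at most $1/16$. □

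Let $\theta=\lfloor n^{c_0}\rfloor$, and set

$$
\begin{gathered}
\ell=\theta^5,\quad T=\ell^{320},\quad R=\theta T,\quad \epsilon=\ell^{-3/2},\quad \nu=\ell^{17},\quad M=\ell^6,\\
H=T/\nu,\quad q=H/\ell,\quad \kappa=H\ell^2,\quad k=T/M=H\ell^{11},\\
\beta=R^2/\nu,\quad \alpha=\beta/q=\ell\theta R,\quad \Lambda=\epsilon^2\alpha=\beta/\kappa,\\
\tau=\ell^{-9}\nu^{-2},\quad \Omega=\nu^3/\epsilon^2,\quad W=\Omega\nu M=\ell^{77}.
\end{gathered}\tag{2.1}
$$

The absolute constant $c_0>0$ is so small that $n$ exceeds each fixed power of $R$ that arises below. We may assume that $n$ is large. We write $a\lesssim b$ for $a\le b(\log n)^{O(1)}$.

A *stage* receives $\mu>0$ and a strictly feasible pair for which $v=\sqrt{xs/\mu}$ satisfies

$$v\ge e/2,\qquad\|v-e\|\le R.\tag{2.2}$$

It must return a feasible pair with $v\ge0.9e$ and $\|v-e\|\le R/2$. Dividing $\mu$ by $(1+R/(3\sqrt n))^2$ then restores (2.2). The gap always lies between $n\mu/4$ and $4n\mu$, so for $t\ge1$, $O(\sqrt n\,t/R)$ stages reduce it by a factor $\exp(t)$. Lemma 2.1 completes a stage in $O(R)$ solves. We aim for about $T=R/\theta$.

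Within a stage, scale so that $\mu=1$ and $x=s=v$. Let $L$ be the scaled null space, $\mathcal L=L\times L^\perp$ and $z^0=(v,v)$. The feasible pairs are the nonnegative points of $z^0+\mathcal L$. Let $\Pi$ be the projection onto $\mathcal L^\perp$; applying it takes two solves. Let $J$ exchange the halves of a vector $u=(u',u'')\in\mathbb R^{2n}$. Coordinates exchanged by $J$ are *partners*. Then

$$J\mathcal L=\mathcal L^\perp,\qquad \Pi J=J(I-\Pi).\tag{2.3}$$

Put $\operatorname{gap}(u)=\langle Jz^0,u\rangle-\|v\|^2$. For all $u$ and $z$,

$$\langle u-z^0,J(z-z^0)\rangle=\langle u,Jz\rangle-\operatorname{gap}(u)-\operatorname{gap}(z).\tag{2.4}$$

Taking $u=z$ shows that $\operatorname{gap}(x,s)=x^Ts$ on $z^0+\mathcal L$. It also shows that, for $u\ge0$,

$$g(u):=2\sum_i\sqrt{u_i'u_i''}-n-\operatorname{gap}(u)\le\tfrac12\langle u-z^0,J(u-z^0)\rangle.\tag{2.5}$$

The function $g$ is concave.

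During a stage we *record* vectors $\lambda_j\in\mathcal L$. For those recorded so far, let

$$V(u)=\sum_j\langle u-z^0,J\lambda_j\rangle^2.$$

The stage ends with a *final search*, which minimises

$$\mathcal F(x,s)=\|\sqrt{xs}-e\|^2+2R^2\max_i(1-\sqrt{x_is_i})_+$$

over the points $z^0+\sum_jc_j\lambda_j$ with $\|c\|\le R^{17}$. We set $\mathcal F=\infty$ outside the nonnegative orthant. Any point with $\mathcal F\le R^2/5$ completes the stage.

**Proposition 2.1** *If the optimal value of the final search exceeds $R^2/10$, there is a* witness *$u^*$ in $\mathcal U=\{u\ge0:u'u''\ge e\}$ with*

$$g(u^*)\ge R^2/10,\quad V(u^*)\le9R^{-30},\quad \operatorname{gap}(u^*)\le n+2R^2,\quad\|\sqrt{u^*}-e\|^2\le6R^2.$$

**Proof.** On the convex set $\mathcal U$ consider the concave function

$$g_0(u)=n-\operatorname{gap}(u)+2\min\Big\{R^2,\sum_i\big(\sqrt{u_i'u_i''}-1\big)\Big\}.$$

For $z=(x,s)\ge0$, the infimum of $\langle u,Jz\rangle$ subject to $\sqrt{u'u''}=h$ is $2h^T\sqrt{xs}$. By (2.4), therefore,

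$$\mathcal F(z)=\sup_{u\in\mathcal U}\,[\,g_0(u)-\langle u-z^0,J(z-z^0)\rangle\,]\qquad(z\in z^0+\mathcal L).$$

Thus the search is a convex problem. The minimax theorem gives $u^*\in\mathcal U$ with $g_0(u^*)-R^{17}V(u^*)^{1/2}\ge R^2/10$. The claims follow from the definition of $g_0$, the inequality $g_0\le g$, and

$$g_0(u)\le3R^2-v^T(u'+u''-2e)\le3R^2-\tfrac12\|\sqrt u-e\|^2.\qquad\square$$

We can cheaply discover which of two partners a witness must keep small. Let $\mathcal I\subseteq\{1,\dots,n\}$ satisfy $W\sqrt{|\mathcal I|}\le R$. To *orient* these pairs, apply Lemma 2.1 from $z^0$ with target $v+W1_{\mathcal I}e$, obtaining $z=(x,s)$. Record a vector of $\mathcal L$ within $R^{-2}$ of $z-z^0$. In each pair of $\mathcal I$, call the coordinate where $z$ is larger *right* and its partner *wrong*, breaking ties by index. This takes $O(1+W\sqrt{|\mathcal I|})$ solves.

**Lemma 2.2** *The sum of a witness over the wrong coordinates of $\mathcal I$ is $O(R^2/W)$.*

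**Proof.** Let $u$ be the witness and $\hat v=\sqrt{xs}$, so that $\|\hat v-e\|\le3R$. By (2.4) and Proposition 2.1,

$$\sum_i(u_i's_i+u_i''x_i-2\hat v_i)=\operatorname{gap}(u)-n+\|\hat v-e\|^2+O(1)=O(R^2).$$

Every term is nonnegative, and $\sum_{i\in\mathcal I}\hat v_i=O(R^2)$. The coefficient of a wrong coordinate is $\max(x_i,s_i)\ge\hat v_i\ge W$. □

## 3 The Decoupling Step

At the start of a stage we draw $2n\times k$ matrices $S_0,\dots,S_M$ with independent $N(0,1/k)$ entries. We compute every $\Pi S_j$, using $O(T)$ solves. Later choices depend on these matrices, so we need a statement with a very small failure probability.

**Lemma 3.1** *Let $U$ be a fixed matrix with $2n$ rows, at most $4n$ columns and $\|U\|\le2$. Let $S$ be distributed as above, and let $h>0$. With probability at least $1-\exp(-h)$, we can write $S=S'+S''$ with $\|S''\|_F^2\le2h/k$ and*

$$\max_{i,j}|(U^T(S'S'^T-I)U)_{ij}|\lesssim k^{-1/2},\tag{3.1}$$

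$$\big|\,\|S'^TU\xi\|-\|U\xi\|\,\big|\lesssim k^{-1/2}\|\xi\|_1\quad\text{for all }\xi.\tag{3.2}$$

**Proof.** By Bernstein's inequality, $S$ itself satisfies (3.1) with probability at least $3/4$. The matrix deviation inequality [12] states that, for a bounded set $\mathcal X$ and a standard Gaussian vector $\gamma$,

$$\mathbb E\sup_{y\in\mathcal X}\big|\|S^Ty\|-\|y\|\big|\le O(k^{-1/2})\,\mathbb E\sup_{y\in\mathcal X}|\langle\gamma,y\rangle|.$$

Applied to the image under $U$ of the $\ell_1$ ball, it gives (3.2) with probability at least $3/4$. The matrices satisfying both conditions thus have measure at least $1/2$. By Gaussian concentration, $S$ is within Frobenius distance $\sqrt{2h/k}$ of them with the stated probability. □

To clean the resulting estimates we use a convex norm. Let $\|X\|_\kappa$ be the Frobenius norm of $X$ after all but the $\kappa$ largest entries, in absolute value, of each column are set to zero. Put

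$$\|X\|_\#=\min\Big\{\kappa\max_{i,j}|(X_0)_{ij}|+\|X_1\|_\kappa+\|X_2^T\|_\kappa:\ X=X_0+X_1+X_2\Big\}.$$

Every $\kappa\times\kappa$ submatrix of $X$ has Frobenius norm at most $\|X\|_\#$.

Below we also estimate all squared row norms of certain matrices to within a factor of two. Multiplying by $O(\log n)$ fresh Gaussian vectors does this with probability $1-n^{-10}$, as in [16].

**Procedure** (input: a set $B_0$ of at most $T\ell^2\log^2n$ coordinates)

Orient the pairs that meet $B_0$. Let $E$ and $\bar E$ denote the right and wrong coordinates found so far in this call. Put $B=B_0\cap E$, let $\bar B$ be the set of its partners, and put $B^\pm=B\cup\bar B$. Let $N$ be the complement of $B^\pm$. Set $K=\emptyset$ and $\pi=\epsilon^4\tau^2/(4|B^\pm|+4)$. For $j=1,\dots,M$:

1. Let $C_j$ be $\exp(\frac{\epsilon^2}4\sum_{i<j}G_i)$ on $\mathbb R^N$, normalised to have trace one. Set $b=0$.

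2. Repeat $1/\tau$ times: put
$$C=1_KC_j1_K+\operatorname{diag}(b),\qquad F=C(C+\pi I)^{-1},\qquad Q=I-F$$
on $\mathbb R^{2n}$, estimate $\tau_i=\|1_{B^\pm}\Pi Qe_i\|^2$ for $i\in N$, and replace $b_i$ by $2b_i+\pi$ whenever the estimate is at least $\tau$. Write $\operatorname{av}_j$ for the average over these repetitions.

3. Orient all unoriented pairs that contain a coordinate with $(\operatorname{av}_jF)_{ii}\ge\ell^{-9}$, and put $Z=1_{E^c}$. Add the support of $b$ to $K$. Also add every $i\in N$ for which the estimate of $\|e_i^T\Pi F\|^2$ exceeds $R^{-2}/2$ for some $F$ of step 2.

4. Among matrices $0\preceq\tilde\Pi\preceq1_K$, choose one that minimises, to within $1$,
$$\big\|\operatorname{av}_jQ(\tilde\Pi-1_K\Pi S_jS_j^T\Pi1_K)F\big\|_\#.$$
With $\operatorname{sym}X=(X+X^T)/2$, set
$$G_j=\operatorname{av}_j\big[FZF-\operatorname{sym}(Q\tilde\Pi F)-\epsilon^{-2}ZFZ\big].$$

Write $\operatorname{av}$ for the average over all $j$ and all repetitions. Return $\bar F=\operatorname{av}F$ and $\bar Q=I-\bar F$.

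Note that $0\preceq\bar F\preceq I$ and that $\bar F$ vanishes on $B^\pm$. Part (b) of the next theorem is the replacement property. It says that if $a+\xi$ is nearly a feasible direction, then $\xi$ is nearly the sum of a feasible direction and a vector supported on $E$.

**Theorem 3.1** *Suppose the procedure is called at most $\nu$ times, with inputs that may depend on everything seen earlier. With probability at least $1-n^{-5}$, the calls use $O(T)$ solves in all, and each has the following properties.*

*(a) $\|1_{B^\pm}\Pi\bar Qe_i\|^2\lesssim\tau$ for all $i\in N$.*

*(b) Let $Y$ be disjoint from $B\cup\bar E$, with $|Y|\lesssim\kappa$. For all $\xi$ in a subspace of $\mathbb R^Y$ of codimension $O(q/\log n)$, and all $a\in\mathbb R^B$,*

$$\|\Pi\bar Q\xi\|+\|1_{E^c}\bar F\xi\|\lesssim\|\Pi(a+\xi)\|+\epsilon\|\xi\|+\epsilon\|a\|/\nu.$$

*(c) $S_0=S'+S''$, where $\|S''\|_F^2\lesssim\ell^8$ and (3.1)–(3.2) hold for $U=\Pi\bar Q$.*

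**Proof.** Assume that all row-norm estimates are correct. For a fixed $B_0$, the matrices $F$ of round $j$ are independent of $S_j$, and $\bar Q$ is independent of $S_0$. The logarithm of the number of possible inputs is $\lesssim T\ell^2=k\ell^8$. Lemma 3.1 and a union bound therefore give (c). They also give a decomposition of the same kind of $S_j$, for each $U=[\Pi Q,\Pi F]$ of round $j$.

Since $Q(C+\pi I)Q=\pi Q$, we have $\sum_i(b_i+\pi)\tau_i\le\pi|B^\pm|$. One repetition thus increases $\sum_ib_i$ by at most $2\pi|B^\pm|/\tau$, and so $\sum_ib_i\le\epsilon^4/2$ throughout. Hence each $b_i$ is updated only $O(\log n)$ times in a round. As $\tau_i\le1$ always, $\operatorname{av}_j\tau_i\lesssim\tau$. Convexity gives (a).

Next, $\operatorname{tr}F\le2/\pi\lesssim T\ell^{94}$. Each round therefore orients $\lesssim T\ell^{103}$ pairs, and all orientations together cost

$$\lesssim\nu MW\sqrt{T\ell^{103}}=\ell^{311.5}$$

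solves. The estimates cost $\lesssim\nu M/\tau=\ell^{66}$ solves. The bounds on $\operatorname{tr}F$ and $\sum_i b_i$ also give $|K|\le R^{O(1)}$.

For (b), we first show that

$$\frac1M\sum_j\xi^TG_j\xi\lesssim\epsilon^2\|\xi\|^2\quad\text{for all }\xi\in\mathbb R^N.\tag{3.3}$$

In any repetition $C$, $F$ and $Q$ commute and are positive semidefinite, so $\langle C,Q\tilde\Pi F\rangle\ge0$. Using $\operatorname{tr}C\le2$, $F^2\preceq F$ and $FCF\preceq C$, we find

$$\langle C,FZF\rangle^2\le2\langle C,(FZF)^2\rangle\le2\langle C,ZFZ\rangle.$$

Hence $\langle C,FZF\rangle\le\epsilon^2+\frac12\epsilon^{-2}\langle C,ZFZ\rangle$.

All terms of $G_j$ are supported on the enlarged set $K$. There $C$ and $C_j$ differ by at most $\epsilon^4/2+|K|/n\le\epsilon^4$ in nuclear norm, because outside the old $K$ the matrix $C_j$ is diagonal with entries at most $1/n$. With $X_j=\operatorname{av}_jZFZ$ and $\eta=\epsilon^2/4$, it follows that

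$$\langle C_j,G_j\rangle\le O(\epsilon^2)-\tfrac12\epsilon^{-2}\langle C_j,X_j\rangle,\qquad \eta G_j^2\preceq2\epsilon^2I+\tfrac12\epsilon^{-2}X_j.$$

Since $\|\eta G_j\|\le1$, the Golden–Thompson inequality shows that round $j$ multiplies $\operatorname{tr}\exp(\eta\sum_iG_i)$ by at most

$$1+\eta\langle C_j,G_j+\eta G_j^2\rangle\le1+O(\eta\epsilon^2).$$

The largest eigenvalue of $\frac1M\sum_jG_j$ is therefore at most $O(\epsilon^2)+\log(2n)/(\eta M)$. As $M=\epsilon^{-4}$, this proves (3.3).

We now compare $\tilde\Pi$ with $\Pi$. Expand

$$S_jS_j^T-I=(S'S'^T-I)+S'S''^T+S''S'^T+S''S''^T,$$

and multiply by $Q\Pi$ on the left and $\Pi F$ on the right. By (3.1), the first term has $\#$-norm $\lesssim\kappa/\sqrt k=\epsilon^2\sqrt q$. By (3.2), any $\kappa$ columns of $S'^TU$ form a matrix of norm $\lesssim1$. The next two terms thus have $\#$-norm $\lesssim\|S''\|_F$. The last has $\#$-norm at most $\|S''\|_F^2$.

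So $1_K\Pi1_K$ attains a value $\lesssim\epsilon^2\sqrt q$ in step 4. Moreover, the rows of $\Pi F$ in $N\setminus K$ have norm at most $1/R$. Splitting $Y$ into blocks of size $\kappa$, we conclude that $\mathcal E=\operatorname{av}Q(\tilde\Pi-\Pi)F$ satisfies

$$\|1_Y\mathcal E1_Y\|_F\lesssim\epsilon^2\sqrt q.$$

Since $Y$ contains no wrong coordinate, step 3 gives $\operatorname{tr}(1_YX_j)\lesssim\ell^{-9}\kappa=\epsilon^4q$. By (a), $\|1_B\Pi\bar Q1_Y\|_F^2\lesssim\tau\kappa=\epsilon^4q/\nu^2$. Discard $O(q/\log n)$ leading singular directions of $1_Y\mathcal E1_Y$, of $1_Y(\operatorname{av}ZFZ)1_Y$ and of $1_B\Pi\bar Q1_Y$. On the remaining subspace of $\mathbb R^Y$,

$$|\xi^T\mathcal E\xi|\lesssim\epsilon^2\|\xi\|^2,\qquad \operatorname{av}\,\xi^TZFZ\xi\lesssim\epsilon^4\|\xi\|^2,\qquad\|1_B\Pi\bar Q\xi\|\lesssim\epsilon^2\|\xi\|/\nu.$$

For such $\xi$, using $Q=I-F$ and (3.3),

$$
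\begin{aligned}
\operatorname{av}\big(\|\Pi Q\xi\|^2+\|ZF\xi\|^2\big)
&=\langle\Pi\bar Q\xi,\xi\rangle+\xi^T\Big(\tfrac1M\textstyle\sum_jG_j+\mathcal E+\epsilon^{-2}\operatorname{av}ZFZ\Big)\xi\\
&\lesssim\|\Pi\bar Q\xi\|\,\|\Pi(a+\xi)\|+\epsilon^2\|\xi\|\,\|a\|/\nu+\epsilon^2\|\xi\|^2.
\end{aligned}
$$

By convexity, and because $E$ only grows, the left side is at least $\|\Pi\bar Q\xi\|^2+\|1_{E^c}\bar F\xi\|^2$. This yields (b). □

## 4 The Number of Solves

Let $\psi(y)=y\ln y-y+1$. Give coordinate $i$ the weight $\omega_i=\Omega$ once it has been declared wrong anywhere in the stage, and $\omega_i=1$ until then. A *main point* is a minimiser over $u\ge0$ of

$$\Psi(u)=\sum_i\omega_i\psi(u_i)+R\,(R^2/10-g(u))_++R^{30}V(u).\tag{4.1}$$

This program and (4.3) below need only be solved to within $R^{-20}$ in value. If a main point has $\Psi>R^2\log^2n$, we go straight to the final search. Otherwise it has $g\ge R^2/11$ and $V\le R^{-27}$.

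A *plain step* computes a main point $u$ and its residual $r=\Pi(u-z^0)$, and records $Jr$. A *plain run* consists of $\ell$ plain steps. It returns the average of the $\lceil\ell/2\rceil$ points with the smallest residuals.

**Algorithm for a stage**

Compute $\Pi S_0,\dots,\Pi S_M$. Then carry out $\nu$ *phases*, each as follows.

1. Compute a main point $u^\circ$, and call the procedure with $B_0=\{i:u_i^\circ\ge\Lambda\}$.
2. Make a plain run, obtaining $p_0$.
3. For each *window* $w=1,\dots,q$, make $\ell$ scaled steps (defined below) and then a plain run, obtaining $p_w$.

End with the final search. If it does not complete the stage, use Lemma 2.1.

To define the scaled steps, put $\zeta_w=p_w-p_{w-1}$. Let $Y_w$ be the set of coordinates outside $B\cup\bar E$ at which one of $p_0,\dots,p_w$ is at least $2\Lambda$. Consider triples $(a,\xi,o)$ of vectors in $\mathbb R^{2n}$, where $a$ is supported on $B$ and $\xi$ vanishes on $B\cup\bar E$. They represent movement in the old large coordinates, the new large coordinates, and the rest. Define

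$$
|||(a,\xi,o)|||^2=\frac{\nu^{-2}\|a\|^2+\|\xi\|^2}{\alpha^2}+\frac{\|o\|^2+\nu^2\|1_{\bar E}o\|^2+\|S_0^T\Pi\bar Q\xi\|^2+\|1_{E^c}\bar F\xi\|^2}{\epsilon^2\alpha^2}.\tag{4.2}
$$

A *scaled step* in window $w$ minimises

$$f=\|c\|^2+|||(a,\xi,o)|||^2+\|1_{Y_{w-1}^c}\xi\|_1/\alpha+(R^2/11-g(u))_++R^{26}V(u)\tag{4.3}$$

subject to

$$u=p_{w-1}+\sum_{j<w}c_j\zeta_j+a+\xi+o\ge0,\qquad\|\xi\|+\|\xi\|_1/\sqrt H\le\ell^2\alpha.\tag{4.4}$$

If the value exceeds $\ell$, the step does nothing more. Otherwise, with $y=u-z^0$, it records

$$\lambda=y-\Gamma^{-1}\Pi_\Gamma\Gamma y\in\mathcal L.$$

Here $\Pi_\Gamma$ is the projection onto $(\Gamma\mathcal L)^\perp$. The diagonal matrix $\Gamma$ has entries $\sqrt\epsilon/\nu$ on $B$, entries $\sqrt\epsilon$ on $E\setminus B$, the reciprocals on their partners, and $1$ elsewhere. Thus $\Gamma J\Gamma=J$, the identities (2.3) hold for $\Gamma\mathcal L$ and $\Pi_\Gamma$, and the step takes two solves.

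We need two facts about a matrix $X$ with $d$ columns. Say that a statement holds for *most* $c\in\mathbb R^d$ if it holds on a subspace of codimension $O(d/\log n)$. Both facts follow by looking at singular values.

- **(F1)** If $\|X\|_F\lesssim\sigma\sqrt d$ or $\|X\|_*\lesssim\sigma d$, then $\|Xc\|\lesssim\sigma\|c\|$ for most $c$.
- **(F2)** If $\|X\|\le n^{O(1)}$ and $\|Xc\|\le\sigma\|c\|$ for most $c$, then $\det(I+X^TX)^{1/d}=O(1+\sigma^2)$.

Recall also that $\|X\|_*$ is at most the sum of the row norms, and at most the sum of the column norms.

**Theorem 4.1** *On the event of Theorem 3.1, the optimal value of the final search is at most $R^2/10$, and the stage uses $O(T)$ solves.*

**Proof.** There are $O(\nu q\ell)=O(T)$ steps, so only the first claim needs proof. Suppose it fails, and let $u^*$ be a witness. There are $O(\nu M)$ orientations and $\lesssim T\ell^{126}$ wrong coordinates. Proposition 2.1 and Lemma 2.2 then give $\Psi(u^*)=O(R^2\log n)$ at all times. In particular, all phases are completed.

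*Step 1: the main points move little.* Number the main points $u_1,u_2,\dots$, including one more after the last step. Let $\Phi_t$ be the corresponding minimum of (4.1), and put $u_0=e$, $\Phi_0=0$. The function $\Psi$ only increases with time. The Bregman divergence of $\psi$ between two numbers is at least the squared difference of their square roots. Hence, for $s<t$ and with the weights in force at time $s$,

$$\sum_i\omega_i(\sqrt{u_{t,i}}-\sqrt{u_{s,i}})^2\le3(\Phi_t-\Phi_s)+O(R^{-20}).\tag{4.5}$$

Split each interval into $O(\log n)$ dyadic intervals and apply the Cauchy–Schwarz inequality, as in the Rademacher–Menshov argument. This gives

$$\sum_i\max_{s\le j\le t}(\sqrt{u_{j,i}}-\sqrt{u_{s,i}})^2\lesssim\Phi_t-\Phi_s+1.\tag{4.6}$$

If a nonnegative sequence is bounded by $m$, and the squared increments of its square root sum to $h$, then its vector of increments has norm at most $2\sqrt{mh}$. Apply this to the rows of the matrix $[u_{t+1}-u_t]_t$. By (4.6), the maxima that exceed $2$ have sum $\lesssim R^2$, so their rows have nuclear norm $\lesssim R^2$. The other rows have Frobenius norm $\lesssim R$ and rank $O(T)$. The whole matrix thus has nuclear norm $\lesssim R^2$.

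The bound on $V$ shows that the residuals of different plain steps have inner products $O(R^{-13})$, and that

$$\|r_t\|^2=\langle r_t,u_t-u_{t+1}\rangle+O(R^{-13}).$$

After normalisation, the residuals of length at least one form a matrix of norm at most $2$. Duality of the spectral and nuclear norms gives $\sum_t\|r_t\|\lesssim R^2$.

Fix a phase in which both $\sum_t\|r_t\|$ and the increase of $\Phi$ are $\lesssim\beta$. Each residual used in an average is at most $2/\ell$ times the sum over its run. Near orthogonality therefore gives

$$\sum_w\|\Pi(p_w-z^0)\|\lesssim\ell^{-3/2}\beta=\epsilon\beta.\tag{4.7}$$

*Step 2: most windows have small values of $f$.* Let $m_i$ be the largest $i$th coordinate of a main point in this phase. Let $Y=\{i\notin B\cup\bar E:m_i\ge2\Lambda\}$, which contains every $Y_w$. Since $u_i^\circ<\Lambda$ on $Y$, (4.6) gives

$$\sum_{i\in Y}m_i\lesssim\beta,\qquad|Y|\lesssim\kappa,\qquad\sum_{i\in B\cup\bar E}m_i\lesssim R^2=\nu\beta.\tag{4.8}$$

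Let $h_i=\sum_w(\sqrt{p_{w,i}}-\sqrt{p_{w-1,i}})^2$. By (4.5) and the joint convexity of $(\sqrt a-\sqrt b)^2$, we have $\sum_i\omega_ih_i\lesssim\beta$.

Split $\zeta_w=a_w+\xi_w+o_w$, where $a_w=1_B\zeta_w$ and $\xi_w=1_{Y_w}\zeta_w$. The row estimate of Step 1 gives the following bounds for matrices with $q$ columns:

$$\|[a_w]\|_*\lesssim\nu\beta,\qquad\|[\xi_w]\|_*\lesssim\beta,\qquad\|[1_{\bar E}o_w]\|_*\lesssim\beta\sqrt{\nu/\Omega}=\epsilon\beta/\nu.$$

At the other coordinates of $o_w$, both $p_w$ and $p_{w-1}$ are below $2\Lambda$. That part has squared Frobenius norm $\lesssim\Lambda\beta=q\epsilon^2\alpha^2$.

By (F1) and (4.7), for most unit $c\in\mathbb R^q$ the triple $(a,\xi,o)=\sum_wc_w(a_w,\xi_w,o_w)$ satisfies

$$\|a\|\lesssim\nu\alpha,\qquad\|\xi\|\lesssim\alpha,\qquad\|o\|+\nu\|1_{\bar E}o\|+\|\Pi(a+\xi)\|\lesssim\epsilon\alpha.$$

Theorem 3.1(b) now gives $\|\Pi\bar Q\xi\|+\|1_{E^c}\bar F\xi\|\lesssim\epsilon\alpha$ for most $c$. By Theorem 3.1(c), the same bound holds for $\|S_0^T\Pi\bar Q\xi\|$. Indeed, the error in (3.2) is $\lesssim\alpha\sqrt{\kappa/k}$, and by (F1) the term involving $S''$ is $\lesssim\ell^4\alpha/\sqrt q$ for most $c$. Thus $|||(a,\xi,o)|||\lesssim1$ for most unit $c$.

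Let $\mathcal G$ be the Gram matrix of the triples in the norm (4.2), and let

$$\sigma_w=\min_c\Big\{\|c\|^2+\Big|\Big|\Big|(a_w,\xi_w,o_w)-\sum_{j<w}c_j(a_j,\xi_j,o_j)\Big|\Big|\Big|^2\Big\}.$$

Taking successive Schur complements gives $\prod_w(1+\sigma_w)=\det(I+\mathcal G)$. By (F2), $\sigma_w\lesssim1$ in all but $q/8$ windows. Also

$$\sum_w\|1_{Y_{w-1}^c}\xi_w\|_1\le\sum_{i\in Y}m_i\lesssim q\alpha.$$

So at least $3q/4$ windows are *good*, meaning that $\sigma_w\lesssim1$ and $\|1_{Y_{w-1}^c}\xi_w\|_1\lesssim\alpha$.

In a good window, the minimiser defining $\sigma_w$ provides a solution of (4.4) with $u=p_w$. The point $p_w$ is an average of main points computed after the scaled steps of that window. Hence this solution has $f\lesssim1$ at every one of those steps.

*Step 3: the scaled points move very little.* Keep any $\lceil q/2\rceil$ good windows. List the vectors $y=u-z^0$ of their scaled steps in order of time as $y_1,y_2,\dots$. Let $\Delta$ have the columns $\Delta_t=y_t-y_{t-1}$; their number is of order $H$.

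Within a window, $f$ only increases with time. It is the sum of a convex function and the squared Hilbert norm $\|c\|^2+|||\cdot|||^2$. The squared distances between successive minimisers therefore have sum $\lesssim1$.

Impose $O(q)$ linear conditions on a coefficient vector $c$. They require that $\Delta c$ uses no column joining two windows, and that its terms in the $\zeta_j$ cancel. Then $\Delta c=a+\xi+o$, where the triple is the corresponding combination of increments of triples. By (F1), for most unit $c$,

$$|||(a,\xi,o)|||\lesssim\ell^{-1/2}.\tag{4.9}$$

Write $\hat\alpha=\alpha/\sqrt\ell$, and let $\Xi$ be the matrix of increments of $\xi$ within windows. It has $\|\Xi\|_F\lesssim\alpha\sqrt q$, and each column has $\ell_1$ norm $\lesssim\alpha$ outside $Y$. By (4.8), the sum of its row norms is $\lesssim H\sqrt\ell\,\alpha$. For $c$ as in (4.9) we also have $\|\xi\|_1\lesssim\sqrt{H\ell}\,\alpha$.

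Apply Theorem 3.1(c) as in Step 2, but in the opposite direction. Apply Theorem 3.1(a) to get $\|1_{\bar B}\Pi\bar Q\Xi\|_*\lesssim H\sqrt{\tau\ell}\,\alpha$, and use (F1). For most unit $c$ we obtain

$$\|\Pi\bar Q\xi\|\lesssim\epsilon\hat\alpha,\qquad\|1_{\bar B}\Pi\bar Q\xi\|\lesssim\epsilon\hat\alpha/\nu.\tag{4.10}$$

Put $\rho=\bar F\xi+\Pi\bar Q\xi$ and $d=a+o+\rho$. Then

$$\Delta c-d=\xi-\rho=(I-\Pi)\bar Q\xi\in\mathcal L.$$

Since $\bar F$ vanishes on $\bar B$, the bounds (4.9) and (4.10) give

$$\|\Gamma\rho\|+\|\Gamma d\|\lesssim\sqrt\epsilon\,\hat\alpha,\qquad\|1_{E^c}d\|\lesssim\epsilon\hat\alpha,\qquad\|\xi\|\lesssim\hat\alpha.\tag{4.11}$$

*Step 4: a contradiction.* Let $\phi(y,\tilde y)=\langle\Pi_\Gamma\Gamma y,J\Gamma\tilde y\rangle$. For two unit vectors $c,\tilde c$ as in Step 3, (2.3) gives

$$\phi(\Delta c,\Delta\tilde c)=\langle\Pi_\Gamma\Gamma d,J\Gamma\tilde d\rangle+\langle d,J\tilde\xi\rangle-\langle\Gamma d,J\Gamma\tilde\rho\rangle.$$

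The vector $J\tilde\xi$ vanishes on $E$. By (4.11), therefore,

$$|\phi(\Delta c,\Delta\tilde c)|\lesssim\epsilon\hat\alpha^2=R^2/\sqrt\theta.\tag{4.12}$$

On the other hand, $\phi(y_t,y_s)=\langle y_t,J\lambda_s\rangle$, where $\lambda_s$ is the vector recorded for $y_s$. Since $f\le\ell$, this is $O(R^{-12})$ for $t>s$. By (2.3) and (2.5),

$$\phi(y_t,y_t)=\tfrac12\langle y_t,Jy_t\rangle\ge R^2/12.$$

The matrix with entries $\phi(\Delta_{t+1},\Delta_s)$ is thus within norm one of a triangular matrix $\Theta$ whose diagonal entries are at most $-R^2/12$. By (4.12), $\|\Theta c\|\lesssim R^2\theta^{-1/2}\|c\|$ for most $c$. Now (F2) yields $R^2\lesssim R^2/\sqrt\theta$, which is false for large $n$. □

## 5 The Main Result

It remains to carry out a stage with $\lesssim T$ solves and $\lesssim nT+R^{O(1)}$ other operations. We reduce each convex program to $R^{O(1)}$ variables and solve it by the ellipsoid method.

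The procedure of Section 3 already has this form. Apart from $O(n)$ work per solve, it uses only matrices supported on $K$. The exponential may be replaced by a sufficiently accurate Taylor polynomial, since the proof of (3.3) has room for an error of $\epsilon^4/4$ in nuclear norm.

**Representing vectors.** Let $P$ be the projection onto $L$. Call an $n$-vector *coded* if we know it in the form $Pa+b$, where each of $a$ and $b$ is a multiple of $v-e$ plus a vector with $R^{O(1)}$ nonzero entries. Call a $2n$-vector coded if both its halves are. Linear combinations, changes in $R^{O(1)}$ entries, and multiplication by $P$ all preserve this form.

Scaled projections preserve it too. If $h\in L$ and $D(h-y)\in L^\perp$, then $h=P(y-(D-I)(h-y))$, and for our scalings $D-I$ has only $R^{O(1)}$ nonzero entries. The same holds with $I-P$ in place of $P$.

For an orientation, $z-z^0=(Ph,(I-P)h)$ with $h=x+s-2v$. With $\hat v=\sqrt{xs}$ we have $h\ge2(\hat v-v)$ and $v^Th=\|\hat v\|^2-\|v\|^2$. Lemma 2.1 then gives $\|h\|_1\le R^{O(1)}$. Keeping the $R^{O(1)}$ largest entries of $h$ yields a coded vector of $\mathcal L$ within $R^{-2}$ of $z-z^0$, and this is the vector we record.

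A coded vector can be written out in full with $O(1)$ solves and $O(n)$ operations. We write out $z^0-e$, the recorded vectors, and $u-e$ for each main point, each $p_w$ and each accepted scaled point. These vectors and their images under $J$ are the *stored* vectors. There are $O(T)$ of them, each of norm $R^{O(1)}$. For each half $y$ we also keep $Py$ and the inner products of $y$ and $Py$ with $v-e$. Since

$$\langle Pa+b,y\rangle=\langle a,Py\rangle+\langle b,y\rangle,$$

inner products between stored vectors then cost $R^{O(1)}$ operations.

**Compressing the programs.** Let $C_1$ be a large absolute constant. We maintain a growing set $\mathcal S$ of coordinates, closed under taking partners. It contains all oriented coordinates, the sets $K$, and every coordinate at which a stored vector has magnitude at least $R^{-C_1}$. This accounts for $R^{O(1)}$ coordinates.

Outside $\mathcal S$, drop the sign constraints, set $\xi=0$, and make the replacements

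$$\psi(y)\to\tfrac12(y-1)^2,\qquad2\sqrt{u_i'u_i''}\to u_i'+u_i''-\tfrac14(u_i'-u_i'')^2.$$

Both (4.1) and (4.3) remain convex, with optimal values $R^{O(1)}$. Outside $\mathcal S$, their stationarity conditions say that $(\gamma_1I+\gamma_2(I-J))(u-e)$ is a combination of stored vectors with coefficients $R^{O(1)}$, where $\gamma_1\ge R^{-O(1)}$ and $\gamma_2\ge0$. So $u-e$ is itself such a combination there. We may therefore optimise over these bounded coefficients and the coordinates in $\mathcal S$. This takes $R^{O(1)}$ operations, and the result is coded.

The bounds on values and coefficients do not depend on $C_1$. Hence the entries of $u-e$ outside $\mathcal S$ are at most $R^{O(1)-C_1}$, and so are the errors that the replacements cause in values and gradients. Fix the multiplier of the positive-part term at the compressed minimiser. Convexity of the true Lagrangian then shows that this point is optimal to within $R^{O(1)-C_1}$ for the true program, still with $\xi=0$ outside $\mathcal S$. For large $C_1$ this gives the required accuracy.

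The final search is compressed in the same way. Its coefficients are bounded by $R^{17}$, so outside $\mathcal S$ we may use the quadratic expansion of $(\sqrt{x_is_i}-1)^2$ and omit those indices from the maximum.

**Finding the new coordinates.** We must still justify setting $\xi=0$ outside $\mathcal S$. For any requested column of $\Pi$, we need a list of $\lesssim k$ indices that contains all its entries of magnitude at least $k^{-1/2}$.

Standard hashing and bit testing provides this (compare [6]). Hash the coordinates into $O(k\log n)$ buckets with random signs. In each bucket and for each binary digit, form the signed sums over the indices with that digit $0$ and with that digit $1$. By Markov's inequality, a large entry dominates all these sums in its bucket with probability at least $1/2$, and its index can then be read off. Repeat $O(\log n)$ times.

Since $\Pi$ is symmetric, projecting these $\lesssim k$ test vectors supplies the sums for all columns at once. Each list is then found in $R^{O(1)}$ operations, and all lists are correct with probability $1-n^{-5}$.

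In a scaled step, solve the compressed program. Stop if the list of every $j$ with $|\xi_j|\ge1$ is already in $\mathcal S$. Otherwise add the lists of all $j$ with $|\xi_j|\ge1/2$, and solve again. Each further failure to stop means that $\xi$ has moved by at least $1/2$. By strong convexity, the value has then fallen by at least $1/(10\alpha^2)$. So there are $R^{O(1)}$ repetitions. They use no solves, and $|\mathcal S|$ remains $R^{O(1)}$.

Because of the $\ell_1$ term in (4.3), the choice $\xi_i=0$ satisfies the optimality condition at $i\notin\mathcal S$ provided that

$$|e_i^TU^TS_0S_0^TU\xi|\le\epsilon^2\alpha/4,\qquad U=\Pi\bar Q.\tag{5.1}$$

Here $\bar Qe_i=e_i$. The stopping rule, the definition of $K$ and (4.4) give

$$|e_i^TU^TU\xi|\le k^{-1/2}\|\xi\|_1+\|\xi\|_1^{1/2}+\|\xi\|/R\lesssim\ell^{-7/2}\alpha.$$

By (3.1), inserting $S'S'^T$ changes this quantity by $\lesssim\ell^{-7/2}\alpha$. The terms involving $S''$ contribute at most

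$$\chi_i\big(\|\xi\|+\|S_0^TU\xi\|\big)\lesssim\chi_i\ell^6\alpha,\qquad\chi_i=\|S''S'^TUe_i\|+\|S''^TUe_i\|.$$

Thus (5.1) holds unless $\chi_i\ge\ell^{-10}$. Call such coordinates *exceptional*. By Theorem 3.1(c), the sum of $\chi_i^2$ over any $k$ coordinates is $\lesssim\ell^8$. Each phase therefore has $\lesssim\ell^{28}$ exceptional coordinates.

So we solve (4.3) with one extra constraint: $\xi$ vanishes at exceptional coordinates outside $\mathcal S$. In all but $\lesssim\ell^{28}$ windows, no exceptional coordinate enters $\mathcal S$, and this constraint stays fixed. The comparison solution of Step 2 then satisfies it, because $Y_w\subseteq\mathcal S$ at the end of the window. More than $q/2$ good windows remain, which is all that Step 3 needs. Theorem 4.1 therefore holds for this implementation.

We abandon any stage that exceeds the bounds established above and finish it by Lemma 2.1. That lemma is needed to finish a stage with probability $O(n^{-5})$. Summing over the $O(\sqrt n\,t/R)$ stages, the expected number of solves is $\lesssim\sqrt n\,t/\theta$. Since $R^{O(1)}\le n$, the expected number of other operations is $\lesssim n^{3/2}t/\theta$. Taking $\delta=c_0/2$, we have proved the following.

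**Theorem 5.1** *There are an absolute constant $\delta>0$ and a randomised algorithm with the following property, in the real-number model of Section 2. Let $t\ge1$, and let $(x^0,s^0)$ be strictly feasible for $(P)$ and $(D)$, with $\|\sqrt{x^0s^0/\mu}-e\|\le1/2$ for a given $\mu>0$. The algorithm always returns a strictly feasible pair with*

$$x^Ts\le\exp(-t)\,(x^0)^Ts^0.$$

*It uses $A$ only through exact solves. In expectation it makes $O(n^{1/2-\delta}t)$ solves and $O(n^{3/2-\delta}t)$ other operations.*

## 6 Discussion

The expectation in Theorem 5.1 is over the algorithm's own random choices, and the instance is arbitrary. There is no conflict with the lower bounds of [5, 17, 18], which restrict the directions or the iterates. Those bounds leave open what can be done with the same information and a free choice of directions. For randomised methods, the theorem shows that the answer is below $\sqrt n$, even when all other work is counted.

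The gain is small. A stage of length $R$ takes about $R^{1-1/1601}$ solves, and $R$ is itself a small power of $n$. We have not tried to compute or optimise $\delta$. When the rank of $A$ is much smaller than $n$, the bound of Lee and Sidford [11] is better than ours, and we do not know whether the two improvements can be combined. We have also not analysed inexact solves or finite precision. Finally, it remains open how close the exponent can be brought to Todd's $1/3$.

## References

[1] S. Arora and S. Kale. A combinatorial, primal-dual approach to semidefinite programs. *Journal of the ACM*, 63(2), 2016.

[2] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42:488–499, 1995.

[3] M. B. Cohen, Y. T. Lee, and Z. Song. Solving linear programs in the current matrix multiplication time. *Journal of the ACM*, 68(1), 2021.

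[4] Z. Darvay. New interior point algorithms in linear programming. *Advanced Modeling and Optimization*, 5:51–92, 2003.

[5] A. Deza, E. Nematollahi, and T. Terlaky. How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. *Mathematical Programming*, 113:1–14, 2008.

[6] A. C. Gilbert, Y. Li, E. Porat, and M. J. Strauss. Approximate sparse recovery: optimizing time and measurements. *SIAM Journal on Computing*, 41:436–453, 2012.

[7] B. Jansen, C. Roos, T. Terlaky, and J.-Ph. Vial. Primal-dual target-following algorithms for linear programming. *Annals of Operations Research*, 62:197–231, 1996.

[8] S. Jiang, R. Kyng, and G. Zöcklein. Solving linear programs in truly matrix multiplication time. arXiv:2612.24403, 2026.

[9] I. Karmarkar, L. O'Carroll, and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.

[10] M. Kojima, S. Mizuno, and A. Yoshise. A polynomial-time algorithm for a class of linear complementarity problems. *Mathematical Programming*, 44:1–26, 1989.

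[11] Y. T. Lee and A. Sidford. Solving linear programs with sqrt(rank) linear system solves. arXiv:1910.08033, 2019.

[12] C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 2169, pp. 277–299. Springer, 2017.

[13] A. Mądry. Navigating central path with electrical flows: from flows to matchings, and back. In *Proceedings of the 54th IEEE Symposium on Foundations of Computer Science*, pp. 253–262, 2013.

[14] R. D. C. Monteiro and I. Adler. Interior path following primal-dual algorithms. Part I: Linear programming. *Mathematical Programming*, 44:27–41, 1989.

[15] J. Renegar. A polynomial-time algorithm, based on Newton's method, for linear programming. *Mathematical Programming*, 40:59–93, 1988.

[16] D. A. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM Journal on Computing*, 40:1913–1926, 2011.

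[17] M. J. Todd. A lower bound on the number of iterations of primal-dual interior-point methods for linear programming. Technical Report 1050, School of Operations Research and Industrial Engineering, Cornell University, 1993, revised 1994.

[18] M. J. Todd and Y. Ye. A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. *Annals of Operations Research*, 62:233–252, 1996.

[19] A. Vladu. Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices. arXiv:2504.20619, 2025.
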